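\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]

\newcommand{\tr}{\operatorname{trace}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\bk}{\boldsymbol{\kappa}}
\newcommand{\Jm}{J_{\min}}

\title{A short convergence proof for the kernel LMS algorithm\\ with a fixed dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel least-mean-square (KLMS) algorithm learns a nonlinear system by adapting the weights of a dictionary of kernel functions. For a fixed Gaussian dictionary, Chen, Gao, Richard and Bermudez obtained stability conditions and the steady-state mean-square error. Their second-order results rest on an approximate recursion, evaluated entry by entry. This paper gives a shorter proof. We measure the weight error in a norm for which the noise-free update is a contraction, so that mean-square stability follows from the triangle inequality. This step uses the original independence assumption and no approximation. A single Gaussian convolution supplies all the kernel moments. We recover the steady-state formula in its original setting, and determine when it is exact for independent data.
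\end{abstract}

\noindent\textbf{Index Terms---} Kernel adaptive filtering, least-mean-square algorithm, mean-square stability, contraction

\section{Introduction}

Kernel adaptive filters identify nonlinear systems with updates that are linear in the weights. The KLMS algorithm~\cite{Liu} is among the simplest of them. To keep its order finite, the filter is expanded on a dictionary, selected for instance by the coherence criterion~\cite{Richard}.

The Gaussian KLMS algorithm was analyzed for a random dictionary in~\cite{Parreira}. Chen, Gao, Richard and Bermudez~\cite{Chen} treated a prescribed dictionary. Their main result is an explicit matrix $G$ whose stability implies mean-square stability, and which determines the steady-state mean-square error (MSE). Their derivation approximates the second-moment recursion, expands its fourth-order term with $M^2$ auxiliary matrices for a dictionary of size $M$, and twice applies the moment generating function of a Gaussian quadratic form. The same route was followed in~\cite{Takizawa}.

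With a fixed dictionary, KLMS is an LMS filter with non-Gaussian regressors. Such filters have been studied through weighted variance relations, with noise independent of the input~\cite{AlNaffouri,Shlezinger}. For independent and identically distributed (i.i.d.) samples, exact analyses that let the noise depend on the input are given in~\cite{Defossez,Jain,Mulayoff}, together with rates and thresholds that do not concern us here. The short proof in~\cite{Jain} separates bias from variance, unrolls the recursion into products of random matrices, and obtains the limit by monotonicity and a trace bound. It covers only part of the range of step sizes for which $G$ is stable.

In this paper, we prove Theorems 3.1--3.3 of~\cite{Chen}, under the same numbering, without these constructions. The main observation is that $\|E\{uu^\top\}\|_F^{1/2}$ is a norm on random vectors $u$. The noise can then be removed by the triangle inequality, and stability follows before any noise cross-term has been written down. The steady-state formula of~\cite{Chen} is a statement about an approximate model, and we prove it as such. It can fail for the algorithm itself (Section~\ref{sec:ex}), and the same argument yields its exact counterpart.

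Several ingredients are known. The form $G=E\{A\otimes A\}$ is standard~\cite{AlNaffouri,Shlezinger,Ma}, and its action in Frobenius norm is used for noise-free stability in~\cite{Ma,Mulayoff}. Contraction on average is a classical tool for random recursions~\cite{Diaconis}. Gaussian averages of kernel products are familiar from Gaussian process prediction~\cite{Quinonero}. For i.i.d.\ samples, the exact limit appears in~\cite{Jain,Mulayoff}. The step we have not seen elsewhere is the use of the above norm to handle arbitrarily dependent noise whenever $G$ is stable.

\section{KLMS algorithm}

\subsection{Problem formulation}

Let the samples $(x(n),y(n))\in\mathbb{R}^L\times\mathbb{R}$, $n\ge0$, have a common law, with $x(n)\sim\mathcal{N}(0,R_{xx})$ and $E\{y^2(n)\}<\infty$. We omit the index $n$ when only this law matters. Fix the dictionary centers $x_{\omega_1},\dots,x_{\omega_M}$, and set
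\[
\kappa(x,x')=\exp\Big(-\frac{\|x-x'\|^2}{2\sigma^2}\Big),\qquad
\bk(n)=[\kappa(x(n),x_{\omega_1}),\dots,\kappa(x(n),x_{\omega_M})]^\top .
\]
Note that $\|\bk(n)\|^2\le M$. From any square-integrable $\alpha(0)$, the algorithm with step size $\eta>0$ computes
\begin{equation}\label{eq:klms}
\alpha(n+1)=\alpha(n)+\eta\,e(n)\,\bk(n),\qquad e(n)=y(n)-\bk^\top(n)\,\alpha(n).
\end{equation}
Since $\bk(n)$ is bounded, every $\alpha(n)$ is square-integrable. The MSE is $J(n)=E\{e^2(n)\}$.

\subsection{Optimal solution}

As in~\cite{Chen}, the matrix $R=E\{\bk\bk^\top\}$ is taken to be positive definite. The optimal weights, their residual and the minimum MSE are
\[
\alpha^*=R^{-1}E\{y\bk\},\qquad e_o(n)=y(n)-\bk^\top(n)\,\alpha^*,\qquad \Jm=E\{e_o^2\}.
\]
The vector $z(n)=e_o(n)\,\bk(n)$ has mean zero by the definition of $\alpha^*$. We write $S=E\{zz^\top\}$. By~\eqref{eq:klms}, the weight error $v(n)=\alpha(n)-\alpha^*$ obeys
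\begin{equation}\label{eq:v}
v(n+1)=A(n)\,v(n)+\eta\,z(n),\qquad A(n)=I-\eta\,\bk(n)\bk^\top(n).
\end{equation}

\section{Performance analysis}

Let $C(n)=E\{v(n)v^\top(n)\}$. The vectors $c(n)$, $r$ and $s$ are obtained by stacking the columns of $C(n)$, $R$ and $S$. Each theorem below is stated at the end of its proof.

\subsection{Preliminaries and assumptions}

\paragraph{Kernel moments.}
Take points $a_1,\dots,a_q\in\mathbb{R}^L$ with average $\bar a$, and put $t=\sigma^2/q$. Then
\[
\sum_{k}\|x-a_k\|^2=q\,\|x-\bar a\|^2+\sum_k\|a_k-\bar a\|^2 .
\]
Let $g\sim\mathcal{N}(0,tI)$ be independent of $x$. The quantity $(2\pi t)^{-L/2}E\{\exp(-\|\bar a-x\|^2/(2t))\}$ is the continuous density of $x+g$ at $\bar a$. Since $x+g\sim\mathcal{N}(0,R_{xx}+tI)$, we obtain
\begin{equation}\label{eq:mom}
E\Big\{\prod_{k=1}^q\kappa(x,a_k)\Big\}
=\big|I+t^{-1}R_{xx}\big|^{-\frac12}
\exp\Big(-\frac{1}{2\sigma^2}\sum_k\|a_k-\bar a\|^2-\frac12\,\bar a^\top(R_{xx}+tI)^{-1}\bar a\Big).
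\end{equation}
The cases $q=2$ and $q=4$ are the two closed forms of~\cite{Chen}.\footnote{To compare notations, use $\sum_k\|a_k-\bar a\|^2=\sum_k\|a_k\|^2-q\|\bar a\|^2$. The exponent becomes $-\frac{1}{2q\sigma^2}\big[q\sum_k\|a_k\|^2-b^\top Wb\big]$, with $b=\sum_k a_k$ and $W=I-t(R_{xx}+tI)^{-1}$. For invertible $R_{xx}$, we have $W=(I+\sigma^2R_{xx}^{-1}/q)^{-1}$.}

\paragraph{A norm on random vectors.}
For a square-integrable random vector $u\in\mathbb{R}^M$, set $U=E\{uu^\top\}$ and $N(u)=\|U\|_F^{1/2}$, where $\|\cdot\|_F$ is the Frobenius norm. Then
\begin{equation}\label{eq:N}
N(u)=\max_{P\succeq0,\ \|P\|_F\le1}\big(E\{\|P^{1/2}u\|^2\}\big)^{1/2}.
\end{equation}
Indeed, $E\{\|P^{1/2}u\|^2\}=\tr\{PU\}\le\|U\|_F$ by the Cauchy--Schwarz inequality, with equality at $P=U/\|U\|_F$ if $U\neq0$. As a maximum of $L^2$ seminorms, $N$ satisfies the triangle inequality. (It is the Schatten $4$-norm of the map $a\mapsto a^\top u$ into $L^2$.)

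\medskip
Both stability results use only the conditioned modified independence assumption of~\cite{Chen}, which goes back to~\cite{Minkoff}.

\begin{assumption}[CMIA]
For each $n$, the matrix $\bk(n)\bk^\top(n)$ and the vector $v(n)$ are independent.
\end{assumption}

\subsection{Mean weight error analysis}

Let $m(n)=E\{v(n)\}$. Under CMIA, the expectation of~\eqref{eq:v} is $m(n+1)=(I-\eta R)\,m(n)$. The symmetric matrix $I-\eta R$ has eigenvalues $1-\eta\lambda$, where $\lambda>0$ runs over those of $R$. This proves the first result, by the usual argument.

\begin{theorem}[Stability in the mean]\label{th:mean}
Under CMIA, if $0<\eta<2/\lambda_{\max}(R)$, then $m(n)\to0$ from every initial condition. Formula~\eqref{eq:mom} with $q=2$ gives the entries of $R$.
\end{theorem}

\subsection{Mean-square error analysis}

\paragraph{Stability.}
Define
\begin{equation}\label{eq:G}
G=E\{A\otimes A\}=I-\eta\,(I\otimes R+R\otimes I)+\eta^2E\{\bk\bk^\top\otimes\bk\bk^\top\}.
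\end{equation}
The last expectation has entries $E\{\kappa_i\kappa_j\kappa_\ell\kappa_p\}$, given by~\eqref{eq:mom} with $q=4$. Thus $G$ is the matrix $\boldsymbol{G}_\omega$ of~\cite{Chen}. It is symmetric, so its spectral radius $\rho$ equals its operator norm. It is called stable if $\rho<1$.

We have $\vect(uu^\top)=u\otimes u$ and $(Av)\otimes(Av)=(A\otimes A)(v\otimes v)$. Hence CMIA gives
\begin{equation}\label{eq:hom}
E\{A(n)v(n)\otimes A(n)v(n)\}=G\,c(n),
\end{equation}
and so $N(A(n)v(n))^2=\|G\,c(n)\|\le\rho\,N(v(n))^2$. The triangle inequality applied to~\eqref{eq:v} now yields
\[
N(v(n+1))\le\sqrt{\rho}\;N(v(n))+\eta\,N(z).
\]
Here $N(z)^2=\|S\|_F\le\tr\{S\}\le M\Jm$. Iterating proves the main result.

\begin{theorem}[Mean-square stability]\label{th:ms}
Under CMIA, if $G$ is stable, then the second moments of the weights stay bounded from every initial condition. More precisely,
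\begin{equation}\label{eq:bound}
\|C(n)\|_F^{1/2}\le\rho^{n/2}\,\|C(0)\|_F^{1/2}+\frac{\eta\sqrt{M\Jm}}{1-\sqrt\rho}.
\end{equation}
\end{theorem}

Some authors include convergence of $C(n)$ in the definition of mean-square stability~\cite{Takizawa}. Theorem~\ref{th:ss} below covers that reading.

\paragraph{Steady state.}
We take second moments in~\eqref{eq:v} and in $e(n)=e_o(n)-\bk^\top(n)v(n)$. With~\eqref{eq:hom} and CMIA, this gives the exact relations
\begin{align}
c(n+1)&=G\,c(n)+\eta^2s+\eta\,\vect\big(D(n)+D^\top(n)\big),\label{eq:c}\\
J(n)&=\Jm+\tr\{R\,C(n)\}-2\,E\{z^\top(n)\,v(n)\},\label{eq:J}
\end{align}
where $D(n)=E\{A(n)\,v(n)\,z^\top(n)\}$. The model of~\cite{Chen} omits the last term of each relation and replaces $S$ by $\Jm R$:
\begin{equation}\label{eq:model}
c(n+1)=G\,c(n)+\eta^2\Jm\,r,\qquad J(n)=\Jm+\tr\{R\,C(n)\}.
\end{equation}
For $\rho<1$, this recursion is a contraction with fixed point $\eta^2\Jm(I-G)^{-1}r$. This proves part~(a) of Theorem~\ref{th:ss}, which is the statement of~\cite{Chen}.

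A few more lines treat the algorithm itself. They need the following strengthening of CMIA, which holds for i.i.d.\ samples independent of $\alpha(0)$.

\begin{assumption}\label{as:ind}
For each $n$, the pair $(\bk(n),y(n))$ and the vector $v(n)$ are independent.
\end{assumption}

Suppose that $\rho<1$. If $Ra=\lambda a$ and $\|a\|=1$, then
\[
(1-\eta\lambda)^2=\big(E\{a^\top Aa\}\big)^2\le E\{(a^\top Aa)^2\}=(a\otimes a)^\top G\,(a\otimes a)\le\rho ,
\]
so $m(n)\to0$. Under Assumption~\ref{as:ind}, the last term of~\eqref{eq:J} vanishes because $E\{z\}=0$, and $D(n)=E\{A\,m(n)\,z^\top\}\to0$. By~\eqref{eq:c}, the distance $\delta(n)=\|c(n)-\eta^2(I-G)^{-1}s\|$ satisfies $\delta(n+1)\le\rho\,\delta(n)+o(1)$. Hence $\limsup\delta(n)\le\rho\limsup\delta(n)$. This upper limit is finite by Theorem~\ref{th:ms}, so it is zero. This proves part~(b).

\begin{theorem}[Mean-square error]\label{th:ss}
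Let $G$ be stable. In both of the following settings, $C(n)$ converges from every initial condition, and $J(n)\to\Jm+\tr\{R\,C(\infty)\}$.
\begin{enumerate}
\item[(a)] In the model~\eqref{eq:model},
\begin{equation}\label{eq:cinf}
c(\infty)=\eta^2\Jm\,(I-G)^{-1}r .
\end{equation}
\item[(b)] For the algorithm~\eqref{eq:klms} under Assumption~\ref{as:ind}, $c(\infty)=\eta^2(I-G)^{-1}s$. Thus~\eqref{eq:cinf} is exact if and only if $S=\Jm R$. This holds in particular when $E\{e_o^2\,|\,x\}$ is constant.
\end{enumerate}
\end{theorem}

\paragraph{Small step sizes.}
The hypothesis on $G$ includes every sufficiently small step size. Expanding $(A\otimes I\mp I\otimes A)^2\succeq0$ gives $\pm2A\otimes A\preceq A^2\otimes I+I\otimes A^2$. Moreover, $A^2=I-\eta\,(2-\eta\|\bk\|^2)\,\bk\bk^\top$. Taking expectations, we get
\begin{equation}\label{eq:small}
\rho\le\lambda_{\max}(E\{A^2\})\le1-\eta\,(2-\eta M)\,\lambda_{\min}(R)<1
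\qquad\text{for }0<\eta<2/M.
\end{equation}
Both experiments of~\cite{Chen}, where $\eta=0.05$ and $M=25$ or $37$, lie in this range.

\section{Examples}\label{sec:ex}

Two systems that can be solved by hand show why Theorem~\ref{th:ss} distinguishes the model from the algorithm. In both, $L=M=1$, $x_{\omega_1}=0$, $\alpha(0)=0$, and the inputs are i.i.d.\ with variance $2\sigma^2$. By~\eqref{eq:mom}, $\mu_q=E\{\kappa^q(x,0)\}=(1+2q)^{-1/2}$. We take $0<\eta<1$, so that $G$ is stable by~\eqref{eq:small}. Let $\varepsilon_0,\varepsilon_1,\dots$ be independent uniform signs, independent of the inputs.

In the first example, $y(n)=\varepsilon_n\,\kappa(x(n),0)$. The samples are i.i.d., $\alpha^*=0$ and $\Jm=R=\mu_2$. Therefore $S=\mu_4=1/3$, whereas $\Jm R=1/5$. By Theorem~\ref{th:ss}(b), the true excess MSE, $J(\infty)-\Jm$, is $5/3$ times the value predicted by~\eqref{eq:cinf}, however small $\eta$ is.

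In the second example, $y(2k)=y(2k+1)=\varepsilon_k$. Now $\alpha^*=0$, $\Jm=1$ and $S=\Jm R$. The input $x(n)$ is independent of $(v(n),y(n))$. Hence CMIA holds, and
\[
D(n)=(\mu_1-\eta\mu_3)\,E\{v(n)\,y(n)\}.
\]
By~\eqref{eq:v}, the last expectation is $0$ for even $n$ and $\eta\mu_1$ for odd $n$. Since $\mu_1>\eta\mu_3$, relation~\eqref{eq:c} shows that $c(n+1)-G\,c(n)$ alternates between two distinct values. Thus $c(n)$ has no limit. Under CMIA alone, the boundedness in Theorem~\ref{th:ms} cannot be improved to convergence.

\section{Conclusion and perspectives}

Mean-square stability of KLMS with a fixed dictionary follows from one contraction estimate and the triangle inequality, however the residual depends on the past. That dependence matters only for the existence and the value of the steady state. Apart from the bound $\|\bk\|^2\le M$, the Gaussian hypotheses were used only in~\eqref{eq:mom}. The proofs therefore carry over to other bounded kernels and input laws, for which only the second and fourth kernel moments need to be recomputed.

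\end{document}
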